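\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Efficient Approximation Scheme for Markovian Bandits\\
with the Airplane Refueling Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Airplane Refueling Problem (ARP) asks for an order of jobs that maximizes
$\sum_j w_j/C_j$. It is the simplest multi-armed bandit problem with hyperbolic
discounting, a setting in which the Gittins index theorem does not apply.
We show that the approximability of the ARP extends to Markovian bandits.
For independent arms with nonnegative rewards, played one at a time under a
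discount $(b+t)^{-\alpha}$ with $b\ge0$ and $0<\alpha\le1$, we compute a
randomized policy of expected value at least $(1-\eps)\OPT$ in time $f(\eps)$
times a polynomial in the input size. The arms may be acyclic Markov chains of
jobs with processing times given in binary, or arbitrary finite Markov chains
with unit pulls and finite optimal value. No martingale condition is needed, and
arms may be interrupted and resumed any number of times. The function $f$ is
non-elementary. We also show that, for the discount $1/t$, the optimal value has
no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\noindent\textbf{Keywords:} airplane refueling problem, multi-armed bandits,
hyperbolic discounting, stochastic scheduling, approximation schemes

\section{Introduction}

The Airplane Refueling Problem (ARP) originates in a puzzle of Gamow and
Stern~\cite{GS58}. In scheduling terms, jobs with processing times $p_j$ and
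weights $w_j$ are to be ordered on one machine so as to maximize
$$\sum_j \frac{w_j}{C_j},$$
where $C_j$ is the completion time of job $j$. Gamzu and Segev~\cite{GS19} gave a
PTAS. Lomachenko and Enikeev~\cite{LE26} proved that a greedy priority rule
achieves $9/20$ of the optimum, and $1/2$ in a revised version. Harks~\cite{H26}
showed that the problem is NP-complete.

The objective says that a reward earned at time $t$ is discounted by $1/t$.
This is the basic member of the family
\begin{equation}\label{eq:d}
d(t)=(b+t)^{-\alpha},\qquad b\ge0,\quad \alpha>0,
\end{equation}
of hyperbolic discount functions. They are a standard model of time
preference~\cite{LP92} and also arise when an exponential discount rate is
uncertain~\cite{W01}. We ask how far the approximability of the ARP reaches when
each job is replaced by a project whose course is random.

Let $J$ be a set of $N$ jobs, partitioned into \emph{arms}. Job $j$ has an integer
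processing time $p_j\ge1$ and a weight $w_j\ge0$. Initially the first job of each
arm is available. On completion, job $j$ releases job $k$ of the same arm with
probability $Q_{jk}$, and with the remaining probability the arm ends. Arms are
independent, the transition graph is acyclic, and all data are rational and given
in binary. A \emph{policy} $\pi$ repeatedly chooses an available job, knowing
everything released so far, and processes it to completion. Its value is
$$F(\pi)=\E\sum_{j\text{ processed}} w_j\,d(C_j),$$
and $\OPT$ is the largest value of a policy. With one job per arm and $d(t)=1/t$,
this is the ARP. With $p_j=1$, it is the Markovian multi-armed bandit problem.

For exponential discounting, Gittins' index rule is optimal~\cite{G79}. This
property is special to exponential discounting; see Berry and
Fristedt~\cite{BF85}. For other time preferences, the guarantees known to us are
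constant factors. With a finite horizon, Gupta et al.~\cite{GKMR11} obtained
$1/48$ and Ma~\cite{M18} obtained $4/27$. When the rewards form a martingale,
Guha and Munagala~\cite{GM13} obtained $1/2-\eps$ for a finite horizon, and Goel,
Khanna and Null~\cite{GKN09} obtained a constant factor for general discount
sequences.

Approximation schemes exist for stochastic knapsack with slightly enlarged
capacity~\cite{BGK11,LY13} and for a class of stochastic dynamic
programs~\cite{FLX18}. In those models an item that has been put aside is never
resumed. A bandit policy may instead keep many arms waiting in intermediate states
and choose among them again and again, and it can gain an unbounded factor by
doing so~\cite{GKMR11}. To the best of our knowledge, no approximation scheme was
known for general Markovian arms under a hyperbolic discount.

We show that one exists whenever the discount is no steeper than that of the ARP.
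For $0<\alpha\le1$ we compute a randomized policy with
$$F(\pi)\ge(1-\eps)\OPT$$
in time $f(\eps)$ times a polynomial in the input size
(Theorem~\ref{thm:main}). For unit pulls the result extends to chains with cycles,
provided that $\OPT$ is finite (Corollary~\ref{cor:cycles}). The function $f$ is a
tower of exponentials whose height grows with $1/\eps$, so the scheme is not a
practical method. For $d(t)=1/t$, a polynomial dependence on $1/\eps$ is
impossible unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

The proof starts from the integral representation with kernel $t^{-2}$ used
in~\cite{LE26}. This kernel is a borderline case. For it, and for flatter kernels,
a given rate of reward is worth at least as much at a later time scale as at an
earlier one. Work that is too plentiful to be finished at its own time scale
therefore contributes to $\OPT$ at many later scales. We use this to show that, at
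a small total loss, all such work can be replaced by a constant flow of reward.
What remains at each scale has expected length within a constant factor of the
time available. In that situation a random marking cuts every arm into a bounded
number of uninterrupted blocks, and the resulting problem reduces to one of
bounded size.

Three supporting devices are known. Separating time scales by randomly shifted
gaps is standard in scheduling~\cite{A99,GS19}. Charging each arm a price for time
goes back to Gittins~\cite{G79} and Whittle~\cite{W88}. Pooling items whose effects
are rare is the idea of~\cite{BGK11,LY13}, which Lemma~\ref{lem:game} applies
layer by layer.

\section{Integral Representation}

From now on $\alpha\in(0,1]$ is a fixed rational number and $b\ge0$ is a rational
part of the input. Put $\kappa=-d'$. The approximation argument uses two
properties of this kernel:
\begin{equation}\label{eq:kernel}
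\kappa(t)\ \text{is nonincreasing},\qquad t^2\kappa(t)\ \text{is nondecreasing}.
\end{equation}
For $\alpha<1$ the values of $d$ and $\kappa$ may be irrational, and polynomially
many bits of them suffice throughout.

Let $W_\pi(t)$ be the total weight that $\pi$ completes by time $t$. Since
$d(C)=\int_C^\infty\kappa$,
\begin{equation}\label{eq:integral}
F(\pi)=\int_0^\infty \E W_\pi(t)\,\kappa(t)\,dt .
\end{equation}
Compare~\cite{LE26,MV18}. Substituting $(1+\eps)t$ for $t$ and using
\eqref{eq:kernel} gives
\begin{equation}\label{eq:stretch}
(1+\eps)F(\pi)\ge\int_0^\infty \E W_\pi\bigl((1+\eps)t\bigr)\,\kappa(t)\,dt .
\end{equation}

We regard the \emph{trajectory} of each arm, that is, its sequence of jobs, as
drawn in advance and revealed during processing. The \emph{length} and the
\emph{reward} of a set of jobs are its total processing time and total weight. A
\emph{stopping rule} $\tau$ for an arm selects a prefix of its trajectory. It
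decides whether to include a job from that job, the earlier jobs and independent
coins. The length and reward of the prefix are denoted by $p(\tau)$ and $w(\tau)$.
We use three elementary facts.
\begin{itemize}
\item[(F1)] Fix the coins of a policy and the trajectories of all arms but one.
The jobs of the remaining arm that are completed by time $t$ are then selected by
a stopping rule.
\item[(F2)] Several policies can be run one after another on the same
trajectories. A job that has already been processed is skipped, and its recorded
outcome is passed to the current policy. Each policy is delayed by at most the
time used by its predecessors.
\item[(F3)] In a finite Markov decision problem, the optimum is attained by a
policy that looks only at the current state. Extra information that does not
affect the conditional law of future states and rewards therefore does not
increase the optimum.
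\end{itemize}
To \emph{cut off} a policy at time $t$ is to stop it just before the first job that
would finish after $t$.

\section{The Price of Time}

For $D>0$, the \emph{$D$-truncation} of an arm ends just before the first job at
which the running sum of $\lfloor Np_j/D\rfloor$ would exceed $N$. A trajectory has
at most $N$ jobs. Hence the truncation contains every prefix of length at most
$D$, has length at most $2D$, and grows with $D$. Recording the running sum makes
it an acyclic Markov chain of polynomial size.

For $\lambda\ge0$ define
$$U_D(\lambda)=\sum_{\text{arms}}\ \max_\tau\ \E\bigl[w(\tau)-\lambda p(\tau)\bigr],$$
where $\tau$ ranges over stopping rules within the $D$-truncation. Rules attaining
the maxima are \emph{optimal at $(D,\lambda)$}. Backward induction finds the
shortest optimal rules by stopping at ties, and the longest ones by continuing at
ties. For $A>0$, define the \emph{price}
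$$\lambda(D,A)=\text{the smallest minimizer of }\ \lambda A+U_D(\lambda)\ \text{ over }\lambda\ge0 .$$
The Bellman inequalities are linear in $\lambda$ and the state values, so the
price can be computed by linear programming.

\begin{lemma}[Prices]\label{lem:price}
Let $\lambda=\lambda(D,A)$. The shortest optimal rules at $(D,\lambda)$ have
expected total length at most $A$. If $\lambda>0$, the longest ones have expected
total length greater than $A$. Moreover, $\lambda(D,A)$ is nondecreasing in $D$.
\end{lemma}

\begin{proof}
The function $U_D$ is convex and piecewise linear. Its right and left derivatives
are minus the expected total lengths of the shortest and the longest optimal
rules, respectively. This gives the first two claims.

Let $D'>D$ and $\lambda>0$. For one arm, let $\tau$ be the longest optimal rule at
$(D,\lambda)$ and let $\tau'$ be optimal at $(D',\lambda)$. The expected net gains
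of $\max(\tau,\tau')$ and $\min(\tau,\tau')$ have the same sum as those of $\tau$
and $\tau'$. The rule $\min(\tau,\tau')$ lies within the $D$-truncation, so it
gains no more than $\tau$. Hence $\max(\tau,\tau')$ is optimal at $(D',\lambda)$.
Over all arms, these rules have expected total length greater than $A$. Thus
$x\mapsto xA+U_{D'}(x)$ has a negative left derivative at $\lambda$, and
$\lambda(D',A)\ge\lambda$.
\end{proof}

Let $\eps=1/q$ for an integer $q\ge4$. For a shift $r\in\{0,\dots,q-1\}$ put
$$L=q^{6q},\qquad H_i=q^{-6r}L^i,\qquad T_i=q^6H_{i-1},\qquad
\beta_i=H_i^2\kappa(H_i).$$
For $i\ge1$ we call $[T_i,H_i]$ a \emph{window} and $(H_{i-1},T_i)$ a \emph{gap}.
Each $t$ lies in a gap for at most one value of $r$. By \eqref{eq:kernel}, the
sequence $\beta_i$ is nondecreasing and
\begin{equation}\label{eq:window}
\int_{T_i}^{H_i}t\,\kappa(t)\,dt\le\beta_i\ln L .
\end{equation}

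\begin{lemma}[Collecting all scales]\label{lem:collect}
Suppose that for each $m\ge1$ we are given independent stopping rules, one per
arm, each of length at most $H_m$, with expected total length at most $H_m$ and
expected total reward $\Omega_m$. Then
$$\sum_m \beta_m\,\frac{\Omega_m}{H_m}\le24\OPT .$$
\end{lemma}

\begin{proof}
In phase $m$, run the $m$th rules arm by arm and cut off after $3H_m$ time units.
The prefix of an arm is completed whenever the other prefixes have total length at
most $2H_m$. This event is independent of the arm and has probability at least
$1/2$.

Run the phases in order, as in (F2). Phase $m$ ends by time $6H_m$, so
$\E W(t)\ge\Omega_m/2$ for $t\ge6H_m$. The intervals $[6H_m,12H_m]$ are disjoint,
and $\kappa(t)\ge\beta_m/t^2$ on the $m$th one. By \eqref{eq:integral}, that
interval contributes at least $\beta_m\Omega_m/(24H_m)$ to the value.
\end{proof}

For $0\le i<m$ write $\lambda_{i,m}=\lambda(H_i,H_m)$. The next lemma shows that
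looking one window deeper into the arms rarely changes the price by much. This is
the main use of the condition $\alpha\le1$.

\begin{lemma}[Price stability]\label{lem:stable}
We have
\begin{equation}\label{eq:pricesum}
\sum_{m\ge1}\beta_m\lambda_{m-1,m}\le24\OPT
\end{equation}
and
\begin{equation}\label{eq:stable}
\sum_{k\ge1}\ \sum_{i\ge1}\beta_i\bigl(\lambda_{i,i+k}-\lambda_{i-1,i+k}\bigr)\le24\OPT .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\lambda=\lambda_{m-1,m}>0$. The longest optimal rules at
$(H_{m-1},\lambda)$ have expected total length $X>H_m$. Their expected total
reward is at least $\lambda X$, because $U_{H_{m-1}}(\lambda)\ge0$. Each has length
at most $2H_{m-1}\le H_m$. Use each rule independently with probability $H_m/X$,
and otherwise select nothing. Then Lemma~\ref{lem:collect} applies with
$\Omega_m\ge\lambda H_m$, which proves \eqref{eq:pricesum}.

The differences in \eqref{eq:stable} are nonnegative by Lemma~\ref{lem:price}.
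Group them by $m=i+k$. Since $\beta_i\le\beta_m$,
$$\sum_{i=1}^{m-1}\beta_i(\lambda_{i,m}-\lambda_{i-1,m})
\le\beta_m(\lambda_{m-1,m}-\lambda_{0,m})\le\beta_m\lambda_{m-1,m}.$$
Now apply \eqref{eq:pricesum}.
\end{proof}

\section{Instances of Bounded Load}

To \emph{solve a problem within $\delta$} is to compute a number $V$ and a policy
such that the optimum is at most $V+\delta$ and the policy has value at least
$V-\delta$.

We first treat an auxiliary problem without time. In a \emph{symbol game}, the
states are arranged in layers $1,\dots,K$, and every arm starts in layer $1$.
Playing a state of layer $k$ emits at most one symbol from an alphabet
$\mathcal A$, and either moves the arm to layer $k+1$ or ends it. The joint law of
these two effects is given for each state. The player chooses arms adaptively,
may stop at any time, and receives $\Phi(z)\in[0,1]$, where $z$ is the word
emitted and $\Phi$ is computable in polynomial time.

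\begin{lemma}[Symbol games]\label{lem:game}
Suppose that playing all arms to the end emits at most $\nu$ symbols in
expectation. Then the game can be solved within $\delta$ in time
$f(|\mathcal A|,K,\nu,\delta)$ times a polynomial in its size.
\end{lemma}

\begin{proof}
Call a quantity \emph{bounded} if it is at most a function of $|\mathcal A|$, $K$,
$\nu$ and $\delta$. Expected counts of visits and plays refer to playing all arms
to the end. By (F3), a position is described by the word emitted and the multiset
of current states.

We simplify the layers in the order $k=K,\dots,1$. After step $k$, each layer
from $k$ on has a bounded number of states, and the expected number of visits to
layer $k$ is bounded. Step $k$ does not change the emissions of earlier layers.

\emph{Rounding.} Consider step $k$. A play is \emph{null} if it emits nothing and
ends the arm. The set of non-null outcomes in layer $k$ has bounded size. The
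expected number of non-null plays in this layer is at most a bounded number
$\Lambda$, namely $\nu$ plus the bound on visits to layer $k+1$. Let state $x$ be
non-null with probability $\rho_x$.

Fix $\delta'>0$ and a finite set $\mathcal C$ of distributions on the non-null
outcomes such that every distribution is within total variation distance
$\delta'/\Lambda$ of one of them. Replace the conditional law of the outcome of
$x$, given that it is non-null, by such a $c\in\mathcal C$, called the
\emph{class} of $x$. Next choose a small $\eta$ with $1/\eta$ an integer. Call $x$
\emph{small} if $\rho_x<\eta^2$. For the other states, round $\rho_x$ down to a
multiple of $\eta^3$, and merge states that have become identical. These states
are visited at most $\Lambda/\eta^2$ times in expectation. The rounding therefore
changes the law of all trajectories, and the value of every policy, by at most
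$\delta'+\eta\Lambda$. Call the resulting game $G$.

\emph{Pooling.} For each class $c$, introduce a state $z_c$ that is non-null with
probability $\eta$ and has conditional law $c$. Form $G'$ from $G$ as follows. An
arm that arrives at a small state $x$ of class $c$ moves to $z_c$ with probability
$\rho_x/\eta$, and otherwise ends. For $k=1$ this happens at the start. In $G'$,
layer $k$ has a bounded number of states and at most $\Lambda/\eta^2$ expected
visits.

A player of $G'$ who is told the identities $x$ can imitate any policy for $G$.
When that policy asks for a small state, he plays the corresponding $z_c$ if it
was created and reports a null outcome otherwise. By (F3), the optimum of $G'$ is
at least that of $G$.

Conversely, a policy for $G'$ is run in $G$ as follows. Each arriving small state
$x$ is placed in a reservoir for its class $c$. With probability $\rho_x/\eta$, a
copy of $z_c$ is shown to the policy. We call $\rho_x$ the \emph{mass} of $x$.
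When the policy plays $z_c$, remove states from the reservoir until their total
mass $\mu$ exceeds $\eta-\eta^2$ or the reservoir is empty. Then $\mu\le\eta$. Play
the removed states until one is non-null, report the outcome, and discard the
rest.

The reported outcome is non-null with probability between $\mu-\mu^2$ and $\mu$,
and in that case it has law $c$. Its law thus differs from the correct one by at
most $2\eta^2$, plus the \emph{shortfall} $\eta-\mu$ if the reservoir was emptied.
Couple this run with an ideal one in which the reservoirs are maintained in the
same way but each $z_c$ has its correct law. The probability that the runs
separate is at most the expected sum of these differences in the ideal run.

At most $\Lambda/\eta$ states $z_c$ are played in expectation, so the terms
$2\eta^2$ contribute at most $2\eta\Lambda$. For the shortfalls, put
$$M_c=\eta\cdot(\text{copies of $z_c$ shown so far})-(\text{mass of class $c$ arrived so far}).$$
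Whenever the reservoir is emptied, all mass that has arrived has been removed.
The sum of the shortfalls of class $c$ up to that moment is then at most $M_c$.
The process $M_c$ is a martingale with second moment at most $\eta\Lambda$, so
$\E\max|M_c|\le2\sqrt{\eta\Lambda}$ by Doob's inequality. Hence the runs separate
with probability at most
$$2\eta\Lambda+2|\mathcal C|\sqrt{\eta\Lambda}.$$
Choosing first $\delta'$ and then $\eta$ makes the total error of step $k$ at most
$\delta/(2K)$.

\emph{The final game.} After step $1$, the game has a bounded number of states.
Its initial multiset is formed by independent choices of the arms and has
expected size at most a bounded number $\nu_1$. If the size exceeds
$2\nu_1/\delta$, stop at once. This loses at most $\delta/2$. Otherwise the game
has bounded size and is solved by backward induction. The probabilities of the
boundedly many initial multisets that matter, and hence $V$, are computed by a
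dynamic program over the arms.
\end{proof}

We now return to jobs. In the following lemma, processing times may be any
positive rationals.

\begin{lemma}[Bounded load]\label{lem:load}
Suppose that each arm has length at most $A$, the expected total length is at most
$A$, and the expected total reward is $\Omega$. Let $g$ be nonincreasing,
$c$-Lipschitz, zero on $[A,\infty)$, and computable to any precision in polynomial
time. Then the problem of maximizing $\E\sum_j w_j g(C_j)$ can be solved within
$\delta cA\Omega$ in time $f(\delta)$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
It suffices to obtain an error $O(\delta)cA\Omega$ for $\delta\le1$. Round each
$p_j$ up to a multiple of $\delta A/N$. Completion times change by at most
$\delta A$, and the hypotheses hold with $2A$ in place of $A$. Lengths now take
polynomially many values, so all distributions below can be computed by dynamic
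programming. Rescale so that $A=c=\Omega=1$. Then $0\le g\le1$.

\emph{Step 1: blocks.} Let $s_j$ and $v_j$ be the expected length and reward of the
trajectory from job $j$ on, including $j$. Put $M=\lceil1/\delta\rceil$. When a job
$j$ other than the first job of its arm is released, \emph{mark} it independently
with probability
$$\mu_j=\min\{1,\ Mp_j/s_j\}.$$
An arm \emph{closes} at the first job that has $v_j>M$ or carries the
$(M^2+1)$st mark of the arm. Cut the trajectory in front of every marked job that
comes strictly before the closing job, or in front of every marked job if the arm
never closes. This gives at most $K=M^2+1$ \emph{blocks}, each starting with a job
that has $v_j\le M$. A \emph{block policy} never interrupts a block. We claim that
block policies lose at most $3/M$.

Let $\pi$ be a policy that ignores the marks. Simulate it, and whenever it asks
for an unprocessed job, process the whole block starting with that job. The
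\emph{lead} of an arm is the length that has been processed but not yet requested
by $\pi$. An untouched arm has no lead. Otherwise, if the next job of $\pi$ on the
arm is $j$, the lead is at most the sum of two terms:
\begin{itemize}
\item[(a)] the length from $j$ up to, but excluding, the first marked job at or
after $j$;
\item[(b)] the length $Z$ from the closing job to the end of the trajectory, with
$Z=0$ if the arm never closes.
\end{itemize}

Let $e_j$ be the expectation of (a) given $j$. We show $e_j\le s_j/M$ by backward
induction. This is clear if $\mu_j=1$. Otherwise, with $y=p_j/s_j$,
$$e_j\le(1-My)\Bigl(p_j+\frac{s_j-p_j}{M}\Bigr)
=\frac{s_j}{M}(1-My)\bigl(1+(M-1)y\bigr)\le\frac{s_j}{M}.$$

Now consider (b). Along a trajectory, $v_j$ is a nonnegative supermartingale, and
its initial values sum to $1$ over all arms. The expected number of arms that
reach a job with $v_j>M$ is therefore at most $1/M$, and each of them has $Z\le1$.
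If instead an arm closes through its marks, then $M^2Z$ is at most the sum, over
its marked jobs, of the lengths from those jobs to the end. Summed over all arms,
this quantity has expectation at most
$$\sum_j\Pr(j\text{ is on a trajectory})\,\mu_js_j\le M .$$
Hence $\E\sum_{\text{arms}}Z\le2/M$.

Condition on the trajectory of one arm and fix a job $j$ on it. Its delay relative
to $\pi$ is at most the total lead of the other arms at the moment when $\pi$
completes $j$. At that moment, the sum of the values $s$ of their next jobs is the
conditional expectation of their remaining length, so its mean is at most $1$. The
expected delay of $j$ is thus at most $1/M+2/M$. Since $g$ is $1$-Lipschitz and
$\Omega=1$, the claim follows.

\emph{Step 2: symbols.} Let the state $x$ of a block consist of its first job and
its position among the blocks of the arm. This state determines the joint law of
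the block and the next state. Let $u_x\le M$ be the expected reward of the block,
and let $f_x(S)$ be its expected contribution to the objective when started at
time $S$. Then $0\le f_x\le u_x$, the function $f_x$ is $u_x$-Lipschitz, and it
vanishes for $S\ge1$. A block policy has value $\E\sum f_x(S_x)$, where the sum is
over the blocks it processes and $S_x$ is the starting time.

Let $Y$ be the sum of $u_x$ over all blocks of all arms. The arms are independent,
each contributes at most $KM$, and $\E Y=1$. Therefore
$$\E Y^2\le\Gamma:=1+KM .$$

Choose $h$ with $1/h$ an integer and $2\sqrt{\Gamma h}+2h\le\delta$. Round the
length $X$ of each block randomly to a neighboring multiple $\tilde X$ of $h$, so
that $\E[\tilde X\mid X]=X$. The conditional variance is at most $hX$. Under any
block policy, the accumulated rounding error is a martingale with second moment at
most $h$. By the inequalities of Doob and Cauchy--Schwarz, replacing $S_x$ by the
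sum $\tilde S_x$ of the earlier rounded lengths changes the value by at most
$2\sqrt{\Gamma h}$.

For $u_x>0$, tabulate $f_x/u_x$ at $0,h,\dots,1-h$, using multiples of $h$ in
$[0,1]$ with error at most $2h$. Call the table $\varphi_x$ and extend it by zero.
Replacing $f_x$ by $u_x\varphi_x$ changes the value by at most $2h$.

Put $B=\Gamma/\delta$. Independently, with probability $u_x/B$, give the block the
\emph{label} $\varphi_x$. The block emits the symbol consisting of $\tilde X$ and
its label, if any. It emits nothing if $\tilde X=0$ and there is no label. The
alphabet depends only on $h$, and the expected number of symbols is at most
$1/h+1/B$. Define
$$\Phi=\min\Bigl\{1,\ \sum_{\text{labeled blocks processed}}\varphi_x(\tilde S_x)\Bigr\},$$
which is a function of the word emitted. Without the minimum, $B\,\E\Phi$ would
equal $\E\sum u_x\varphi_x(\tilde S_x)$. The minimum removes at most the number of
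pairs of labeled blocks, whose expectation is at most $\Gamma/B^2$. This changes
$B\,\E\Phi$ by at most $\Gamma/B=\delta$.

Thus the value of every block policy is within $2\delta$ of $B\,\E\Phi$. Every
policy for the symbol game is a block policy. Conversely, by (F3), block policies
cannot exceed the optimum of the symbol game. It remains to solve that game within
$\delta/B$ by Lemma~\ref{lem:game}.
\end{proof}

\section{Approximation Guarantee}

Put $k^*=\lceil q\ln L\rceil$, and fix a shift $r$ and an integer
$k\in\{1,\dots,k^*\}$. For window $i$ write
$$T=T_i,\quad H=H_i,\quad A=H_{i+k},\quad
\lambda^+=\lambda_{i,i+k},\quad \lambda^-=\lambda_{i-1,i+k},\quad \theta=\eps^3T .$$
The \emph{core} consists of the prefixes selected by the shortest optimal rules at
$(H,\lambda^+)$. By Lemma~\ref{lem:price}, its expected total length is at most
$A$. The \emph{surrogate instance} consists of the core and one deterministic
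\emph{filler} arm. The filler has $H/\theta$ jobs, each of length $\theta$ and
weight $\lambda^-\theta$.

\begin{lemma}[Passing to the surrogate]\label{lem:up}
For every policy $\pi$ there is a policy $\sigma$ for the surrogate instance such
that, for $T\le t\le H$,
$$\E W_\sigma(t)\ge\E W_\pi(t)-(\lambda^+-\lambda^-+\eps^3\lambda^-)\,t .$$
\end{lemma}

\begin{proof}
The policy $\sigma$ follows $\pi$ up to time $H$. It processes the core jobs and
simulates the others, sampling their outcomes from the conditional law given what
it has seen. Each time the simulated length reaches a new multiple of $\theta$, it
processes a filler job. Let $X\le t$ be the length of the non-core jobs that $\pi$
completes by time $t$. By that time, $\sigma$ has completed every core job that
$\pi$ has completed, and it has earned at least $\lambda^-(X-\theta)$ from the
filler.

The jobs that $\pi$ completes by time $t$ lie in the $H$-truncation. By (F1),
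adding them to the core gives another stopping rule for each arm. Since the core
rules are optimal at $(H,\lambda^+)$, the added jobs have expected reward at most
$\lambda^+\E X$. The total loss is at most $(\lambda^+-\lambda^-)t+\lambda^-\theta$,
and $\theta\le\eps^3t$.
\end{proof}

\begin{lemma}[Returning from the surrogate]\label{lem:down}
Every policy $\sigma$ for the surrogate instance can be converted in polynomial
time into a policy $\pi$ such that, for $t\le H$,
$$\E W_\pi(t)\ge(1-\eps)\,\E W_\sigma(t)-3\eps^3\lambda^-t .$$
\end{lemma}

\begin{proof}
Place each arm in a \emph{reserve} independently with probability $\eps$. Run
$\sigma$ on the other arms and on independent simulated copies of the reserved
arms. The run of $\sigma$ is independent of the reserve and of the true
trajectories of the reserved arms. In expectation, a fraction $1-\eps$ of its core
reward by time $t$ is therefore real. If $\lambda^-=0$, we skip the filler and are
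done.

Otherwise take the longest optimal rules at $(H_{i-1},\lambda^-)$. Each has length
at most $\ell=2H_{i-1}=2\eps^3\theta$, and its expected reward is at least
$\lambda^-$ times its expected length. Replace each filler job of $\sigma$ by a
\emph{slot}. In a slot, run these rules on unused reserved arms, one arm after
another, until the slot has lasted more than $\theta-\ell$ or the reserve is
exhausted. A slot lasts at most $\theta$, so nothing is completed later than under
$\sigma$.

Consider the slots whose filler jobs $\sigma$ completes by time $t$. Whether an
arm is used in one of them does not depend on its own trajectory. Their expected
reward is therefore at least $\lambda^-$ times their expected length.

By Lemma~\ref{lem:price}, the total length of the reserved prefixes has mean
$\mu\ge\eps A\ge2H$. Its variance is at most $\ell\mu$. By Chebyshev's inequality,
it is less than $H$ with probability at most $4\ell/\mu\le\eps^3$. Outside this
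event, which is independent of the run of $\sigma$, every slot lasts at least
$(1-2\eps^3)\theta$. The slots thus earn at least a fraction $1-3\eps^3$ of the
expected filler reward, and that reward is at most $\lambda^-t$.
\end{proof}

Define the value of a policy in window $i$ by
$$F_i(\pi)=\int_T^H\E W_\pi(t)\,\kappa(t)\,dt=\E\sum_jw_j\,g_i(C_j),$$
where $g_i(t)=d(\max\{t,T\})-d(H)$ for $t\le H$ and $g_i(t)=0$ for $t>H$. The
function $g_i$ is $\kappa(T)$-Lipschitz. The surrogate instance satisfies the
hypotheses of Lemma~\ref{lem:load} with $2A$ in place of $A$. Let $i^*\ge1$ be the
least index with $H_{i^*}\ge P=\sum_jp_j$, and put
$\delta=\eps L^{-2k^*-2}/96$.

\begin{algorithm}[h]
\caption{Near-optimal policy for hyperbolic discounting}\label{alg}
\begin{algorithmic}[1]
\State Draw $r\in\{0,\dots,q-1\}$ and $k\in\{1,\dots,k^*\}$ uniformly at random
\For{$i=1,\dots,i^*$}
  \State Compute $\lambda^+$ and $\lambda^-$, and build the surrogate instance
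  \State Apply Lemma~\ref{lem:load} with $g_i$ and $\delta$, obtaining a number $V_i$ and a policy $\sigma_i$
  \State Convert $\sigma_i$ into $\pi_i$ by Lemma~\ref{lem:down}
  \State Run $\pi_i$, cut off at time $H_i$ of its own clock, skipping jobs already processed
\EndFor
\State Process all remaining jobs in any order
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation scheme]\label{thm:main}
Fix a rational $\alpha\in(0,1]$. Given independent acyclic arms with nonnegative
weights, a rational $b\ge0$ and $\eps\in(0,1)$, one can compute a number $V$ and a
randomized policy $\pi$ for the discount $(b+t)^{-\alpha}$ such that
$$|V-\OPT|\le\eps\OPT\qquad\text{and}\qquad F(\pi)\ge(1-\eps)\OPT .$$
Both the computation and the execution of $\pi$ take time $f(\eps)$ times a
polynomial in the input size, where the polynomial does not depend on $\eps$.
\end{theorem}

\begin{proof}
We prove the bounds with $O(\eps)$ in place of $\eps$, which suffices. Let $\pi$ be
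the policy of Algorithm~\ref{alg} and let $\pi^*$ be optimal.

First fix $r$ and $k$. Write $\lambda_i^\pm$ for the two prices of window $i$ and
$\Omega_i^{\rm core}$ for the expected reward of its core. The error of
Lemma~\ref{lem:load} in this window is
$$E_i=2\delta\,\kappa(T)A\,(\Omega_i^{\rm core}+\lambda_i^-H).$$
With $m=i+k$, we have $\kappa(T)\le\beta_m/T^2$, $A/T\le L^{k^*+1}$ and
$\lambda_i^-\le\lambda_{m-1,m}$. Therefore
$$E_i\le2\delta L^{2k^*+2}\,\beta_m\Bigl(\frac{\Omega_i^{\rm core}}{H_m}+\lambda_{m-1,m}\Bigr).$$
The core rules have length at most $2H_i\le H_m$ each, and expected total length
at most $H_m$. Lemma~\ref{lem:collect} and \eqref{eq:pricesum} now give
$\sum_iE_i\le\eps\OPT$.

Put
$$\Delta_i=(\lambda_i^+-\lambda_i^-+3\eps^3\lambda_i^-)\,\beta_i\ln L+E_i .$$
Integrating Lemmas~\ref{lem:up} and~\ref{lem:down} against $\kappa$ and using
\eqref{eq:window}, we obtain
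\begin{equation}\label{eq:two}
F_i(\pi^*)\le V_i+\Delta_i,\qquad F_i(\pi_i)\ge(1-\eps)V_i-\Delta_i .
\end{equation}
By Lemma~\ref{lem:stable}, the average of $\sum_i\Delta_i$ over $k$ is at most
\begin{equation}\label{eq:err}
\Bigl(\frac{24\ln L}{k^*}+72\eps^3\ln L+\eps\Bigr)\OPT=O(\eps)\OPT,
\end{equation}
because $\ln L=6q\ln q$.

Let $\Omega$ be the expected total reward of the whole instance, and let $V$ be
the average over $r$ and $k$ of
$$\sum_{i=1}^{i^*}V_i+\Omega\,d(H_{i^*}).$$
Nothing is completed before time $1\ge H_0$. On average over $r$, the gaps carry
at most $\eps\OPT$ of the integral \eqref{eq:integral} for $\pi^*$. Times after
$H_{i^*}$ carry at most $\Omega\,d(H_{i^*})$. With \eqref{eq:two} and
\eqref{eq:err}, this gives
$$\OPT\le V+O(\eps)\OPT .$$

In Algorithm~\ref{alg}, the policy $\pi_i$ starts no later than
$2H_{i-1}\le\eps T_i$. By (F2), $W_\pi((1+\eps)t)\ge W_{\pi_i}(t)$ for every $t$ in
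window $i$. Since $\pi$ never idles, it has completed every trajectory by time
$P\le H_{i^*}$. Hence \eqref{eq:stretch}, \eqref{eq:two} and \eqref{eq:err} give
$$(1+\eps)F(\pi)\ge(1-\eps)V-O(\eps)\OPT .$$
Together with $F(\pi)\le\OPT$, the last two inequalities prove both bounds.

There are $qk^*$ pairs $(r,k)$ and $O(1+\log P)$ windows for each pair. Every
window needs two prices and one application of Lemma~\ref{lem:load}, with $\delta$
depending only on $\eps$. This proves the time bound.
\end{proof}

In the classical bandit model, each arm is a finite Markov chain that may have
cycles. One arm is pulled per time unit, and the reward of the pull made at time
$t=1,2,\dots$ is multiplied by $d(t)$.

\begin{corollary}[Chains with cycles]\label{cor:cycles}
Theorem~\ref{thm:main} holds for the classical model with rational data and
nonnegative rewards whenever $\OPT$ is finite. Here the time bound for executing
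the policy applies to each decision.
\end{corollary}

\begin{proof}
Since $\sum_td(t)$ diverges, no reachable recurrent state has positive reward. Let
an arm end when it reaches a recurrent state. Write $\mathrm{poly}$ for a
polynomial in the input size, and let $N$ be the number of states. From any state,
an arm ends within $N$ pulls with probability at least $2^{-\mathrm{poly}}$. Also,
$\OPT$ is either zero or at least $2^{-\mathrm{poly}}d(1)$. We may therefore stop
each arm after $2^{\mathrm{poly}}/\eps$ pulls, at a loss of at most $\eps\OPT$.

Put $n_0=0$ and $n_{k+1}=n_k+\max\{1,\lfloor\eps n_k\rfloor\}$. For each state $x$
and each $k$, create a job that represents pulls $n_k+1,\dots,n_{k+1}$ started from
$x$. Its length is $n_{k+1}-n_k$, its weight is their expected reward, and its
successor is determined by the state they reach. This is an acyclic instance of
size polynomial in the input size and $1/\eps$.

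A policy for this instance is a policy for the original one with at least the same
value. Conversely, simulate an original policy, and process a whole group of pulls
when the policy first enters it. If the first of these pulls was made at time $t$,
the group is completed by time $(1+\eps)t$. Since
$d((1+\eps)t)\ge d(t)/(1+\eps)$, fact (F3) shows that grouping loses at most a
factor $1+\eps$.

The weights and transition probabilities are computed by repeated squaring to
polynomially many bits. With enough bits, the resulting change in the value of any
policy is at most $\eps\OPT$.
\end{proof}

\section{No Fully Polynomial Scheme}

The reduction below uses two known devices. A heavy first job shifts all
completion times, as in~\cite{H26}. A rarely released long job with a large weight
acts as a delayed payment, as in the examples of~\cite{GKMR11}.

\begin{theorem}[Hardness]\label{thm:hard}
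For $d(t)=1/t$, it is NP-hard to compute $\OPT$ within relative error $N^{-6}$,
even if all processing times equal $1$ and the weights are polynomially bounded.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}, which is strongly NP-complete~\cite{GJ79}.
Given $3m$ integers $a\in(B/4,B/2)$ with sum $mB$, the question is whether they
split into $m$ groups of sum $B$. Put
$$S=m(B+1),\qquad Z=144S^4,\qquad \gamma=\frac1{144Z^2},\qquad \rho=\frac{\gamma}{3mS},$$
$$R(C)=\frac{Z(2Z+C)^2}{(Z+C)(Z+C-1)},\qquad D_k=k(B+1),\qquad y_k=R(D_k).$$
On $[1,S]$ we have $2Z\le R\le6Z$ and $R'/R\le-1/(3Z)$, so $R'\le-1/2$. Create the
following arms:
\begin{itemize}
\item a \emph{leader} of length $Z$ and weight $17Z^3S$;
\item for each integer $a$, an \emph{item} of length $a$ and weight $a(Z+a)$;
\item for $k=1,\dots,m$, a \emph{separator} of length $1$ and weight $0$, which with
probability $\rho$ releases a \emph{bonus} of length $Z$ and weight $y_k/\rho$.
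\end{itemize}
Split each job into a chain of unit jobs, with the weight on the last one. The
instance has polynomial size, and $N\ge Z$.

Apart from the leader, the expected total weight is at most $8ZS$. Delaying the
leader by one unit costs more than this, so an optimal policy completes it first
and earns $17Z^2S$ from it. Measure later completion times from time $Z$. For an
order of the items and separators, processed without interruption, define
$$G=\sum_{\text{items}}\frac{a(Z+a)}{Z+C_a}+\sum_{k=1}^m\frac{y_k}{2Z+C_k}\le3S ,$$
and let $G^*$ be the maximum of $G$ over all orders.

Bonus $k$ is released with probability $\rho$, independently of $C_k$, and it takes
$Z$ further time units. In any run, the items and separators finish no earlier
than they would if processed consecutively in their order of completion. Hence
$\OPT-17Z^2S\le G^*$. Conversely, follow a best order, and if a bonus is released,
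process it and stop. This earns at least $(1-\rho)^mG^*\ge G^*-\gamma$. Therefore
\begin{equation}\label{eq:hard}
G^*-\gamma\le\OPT-17Z^2S\le G^* .
\end{equation}

For a job of length $p$ completed at $C$, subtract
$Z\ln\frac{Z+C}{Z+C-p}$ from its term in $G$, and call the difference $e(C)$. The
subtracted amounts sum to $Z\ln(1+S/Z)$ in every order. Differentiation gives
$$e_a'(C)=-\frac{a^2(C-a)}{(Z+C)^2(Z+C-a)},\qquad
e_k'(C)=\frac{R(C)-R(D_k)}{(2Z+C)^2}$$
for items and separators, respectively. The item terms thus vary by at most
$S^4/Z^3=\gamma$ in total. For the separators,
$$e_k(D_k)-e_k(C)\ge\frac{(C-D_k)^2}{36Z^2}=4\gamma\,(C-D_k)^2 .$$

Put $G_0=Z\ln(1+S/Z)+\sum_ae_a(S)+\sum_ke_k(D_k)$. An order with $C_k=D_k$ for all
$k$ exists exactly when the required partition exists. In that case
$G^*\ge G_0$, and otherwise $G^*\le G_0-3\gamma$. By \eqref{eq:hard}, the optimal
values in the two cases are separated by at least $2\gamma$, and $G_0$ can be
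computed to any required precision. Since $\OPT\le20Z^2S$, a relative error of
$N^{-6}$ is an absolute error below $\gamma/2$.
\end{proof}

\section{Conclusions}

Markovian bandits with nonnegative rewards admit an efficient polynomial-time
approximation scheme under every discount $(b+t)^{-\alpha}$ with $0<\alpha\le1$,
for acyclic arms and for finite chains with unit pulls and finite value. For the
ARP discount $1/t$, the optimal value has no fully polynomial scheme unless
$\mathrm P=\mathrm{NP}$.

The ARP exponent is the limit of the method. For $\alpha>1$ the numbers $\beta_i$
eventually decrease, and the proof of Lemma~\ref{lem:stable} fails. Our results do
not cover that range, a finite horizon, or several machines. We also do not know
whether the dependence on $\eps$ can be made elementary.

\end{document}
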